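\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\He}{\mathsf h}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\begin{document}
\title{The Price of a Universal Input on Noisy Channels with Synchronization Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On binary input symmetric memoryless channels, one input distribution is optimal at every noise level. We show that synchronization errors destroy this property, and we find the asymptotic loss, with its exact constant, in two settings. First, fix a symmetric memoryless synchronization error channel whose output per bit has bounded length, has two consecutive possible lengths, and has a sum correlated with that bit. Deletion, duplication and Gallager's insertion/deletion channels are examples. Follow it by substitutions or Gaussian noise, where the capacity of the noise stage is only known to be at least $\delta$. As $\delta\to0$, the largest fraction of capacity that one input distribution can guarantee is $(1+o(1))/\log_2\ln(1/\delta)$. If the capacity of the noise stage lies in $[\delta^t,\delta]$, where $t>1$ is not a power of two, the fraction tends to $1/\lceil\log_2t\rceil$. Second, fix any binary input symmetric noise of capacity $c>0$, the noiseless case included, and precede it by deletions whose probability is only known to be at most $1-\delta$. The largest guaranteed information per received symbol is then $(1+o(1))\,c\,\ln\ln(1/\delta)/(2\ln(1/\delta))$. These quantities are also the optimal efficiencies of randomized fountain codes whose receivers may start listening at any time.
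\end{abstract}

\section{Introduction}
A communication link seldom has only one impairment. Clock mismatch deletes and inserts symbols, and noise corrupts the symbols that arrive. One would like to treat these effects separately, by choosing the statistics of the transmitted sequence once and adapting only the code rate to the channel. With perfect synchronization this costs nothing, since uniform inputs are optimal on every binary input symmetric memoryless channel. This paper determines what it costs when synchronization is lost.

Our starting point is the work of Rahmati and Duman~\cite{RD} on a synchronization error channel followed by a memoryless channel. They feed the cascade with an input that is optimal for the first stage alone and bound the loss caused by the second. For substitutions of probability $p$ they obtain $C\ge C_s-rh(p)$, where $C_s$ is the capacity of the first stage, $r$ is the mean number of outputs per input and $h$ is the binary entropy. One input thus serves for all noise levels. The bound becomes negative when the noise is strong. Is this due to the estimates, to the choice of input, or to the use of a single input at all?

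We prove that the use of a single input is itself an obstruction. For the regular channels defined in Section~\ref{sec:model}, every fixed input attains a vanishing fraction of capacity as Gaussian or substitution noise grows. The best fraction that can be guaranteed over all noise stages of capacity at least $\delta$ is asymptotic to $1/\log_2\ln(1/\delta)$ (Theorem~\ref{thm:noise}). If the noise is known but the deletion probability ranges over $[0,1-\delta]$, the best guaranteed information per received symbol is asymptotic to
\[
c\cdot\frac{\ln\ln(1/\delta)}{2\ln(1/\delta)},
\]
where $c$ is the capacity of the noise stage (Theorem~\ref{thm:del}). Here the two impairments do separate, each contributing one factor.

The first result has a simple explanation. When $c$ is small, fluctuations of the signal on scales below $c^{-1/2}$ symbols are blurred by the timing drift, and those on scales above $c^{-1}$ are too slow to carry much information. Noise levels with disjoint ranges of useful scales must share the signal power. The second result needs more, because weak fluctuations are useful over a wider range than strong ones. Its converse rests on showing that the best predictor of the output, given the entire input, varies slowly.

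Dobrushin~\cite{Dob} proved the coding theorem for memoryless channels with synchronization errors, but their capacity is unknown even for deletions alone; see~\cite{Pap} for recent bounds. Bounds in the presence of substitutions appear in~\cite{Gal,FDE,KD,AD}. These works treat one channel at a time, and the good inputs for high deletion probabilities are tuned to that probability~\cite{MD,AD}.

We now describe the results closest to ours. Independent uniform inputs are known to be inefficient as the deletion probability $d$ tends to one~\cite{DSV}. Their rate is positive for every $d<1$~\cite{JP}, and Sun~\cite{Sun} showed that at high deletion probability it has order $(1-2p)^4(1-d)^3$. These results concern particular inputs, whereas our converses cover all input distributions. Huang, Niesen and Gupta~\cite{HNG} found the capacity per unit energy of the Gaussian channel with deletions and duplications. They showed that not knowing the error statistics causes no loss beyond that of the worst channel. We ask instead that every channel in the family be used efficiently. For memoryless channels this criterion was studied by Shulman and Feder~\cite{SF}, and there the uniform input attains more than $94\%$ of the capacity of every binary input channel~\cite{MR}. We know of no earlier determination of this quantity for channels with synchronization errors.

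Section~\ref{sec:model} gives the models and the operational meaning of the criterion. Section~\ref{sec:bounds} contains two general lemmas. Sections~\ref{sec:noise} and~\ref{sec:del} treat an unknown noise level and an unknown deletion probability. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes.

\section{Channel Models}\label{sec:model}
Bits take the values $\pm1$, and information is measured in nats. The input $\bX$ has length $n$. The first stage turns it into a string $\bY$ of length $M$, and the second stage turns $\bY$ into $\bZ$. We write $o_n(1)$ for a term that vanishes as $n\to\infty$, uniformly in the input distribution, when all other parameters are fixed.

\subsection{Synchronization Errors}
Each input bit $x$ is replaced by $x\bV$, where $\bV=(V_1,\dots,V_R)$ is a random, possibly empty, string of signs drawn independently for each bit. We always assume that $R\le R_0$ for a constant $R_0$, and we set
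\[
r=ER,\qquad b=E[V_1+\dots+V_R].
\]
We call the channel \emph{regular} if $b\ne0$ and $R$ takes two consecutive values with positive probability. The deletion channel has $r=b=1-d$ and is regular for $0<d<1$. Section~\ref{sec:ex} lists other examples.

\subsection{Memoryless Noise}
The second stage is a binary input symmetric channel $W$. We replace its output by a sufficient statistic, the posterior mean of a uniform input bit. There is then a symmetric probability measure $W_0$ on $[-1,1]$ such that an input bit of mean $u$ produces the output law $W_u(dz)=(1+uz)W_0(dz)$. With $s_k=\int z^{2k}\,dW_0$, define
\begin{equation}\label{eq:phi}
\phi(u)=D(W_u\|W_0)=\sum_{k\ge1}\frac{s_k\,u^{2k}}{2k(2k-1)} .
\end{equation}
The capacity of $W$ is $c=\phi(1)$. Put $s=s_1$. The series gives
\begin{equation}\label{eq:basic}
c\le s\le2c,\qquad \frac s2u^2\le\phi(u)\le cu^2,\qquad
\phi''(u)=\int\frac{z^2}{1+uz}\,dW_0\ge s .
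\end{equation}

The binary symmetric channels (BSCs) form a family indexed by $c\in(0,\ln2]$ and ordered by degradation. So do the binary input additive white Gaussian noise (AWGN) channels. In both families
\begin{equation}\label{eq:weak}
s/2=c-O(c^2).
\end{equation}
Indeed, $0\le c-s/2\le s_2$. For a BSC, $s_2=s^2$. For Gaussian noise of large variance $\sigma^2$, the received value $y$ gives $z=\tanh(y/\sigma^2)$, so $s_2=O(\sigma^{-4})$, while $c\sim1/(2\sigma^2)$.

\subsection{Universal Inputs and Fountain Codes}
Let $\cF$ be a family of cascades with a common $R_0$. The capacity of $A\in\cF$ is $C_A=\lim_n\frac1n\max I(\bX;\bZ_A)$. Given benchmark rates $B_A$ bounded away from zero and infinity, let
\[
e_n(\cF)=\sup_{P_{\bX}}\ \inf_{A\in\cF}\ \frac{I(\bX;\bZ_A)}{nB_A}.
\]
When $B_A=C_A$, we denote $\lim_ne_n(\cF)$ by $\rho(\cF)$. This is the best guaranteed \emph{fraction of capacity}. When $B_A$ is the parameter $r$ of $A$, we denote the limit by $\eta(\cF)$. This is the best guaranteed \emph{information per received symbol}.

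These limits have an operational meaning in the spirit of~\cite{Luby,STV}. A \emph{fountain code} assigns an infinite binary sequence to each of $e^k$ equally likely messages. The assignment may be random and is known to the receivers. A receiver knows its channel $A$ and its starting time $i$. It observes the output caused by inputs $i+1,\dots,i+n_A$, where $n_A=\lceil k/(\varrho B_A)\rceil$. The efficiency $\varrho$ is \emph{achievable} if the error probability can be made to vanish as $k\to\infty$, uniformly in $A$ and $i$.

\begin{prop}\label{prop:op}
The limit of $e_n(\cF)$ exists and equals the supremum of the achievable efficiencies.
\end{prop}
The proof is given in the Appendix. Removing a bounded number of input bits lowers the mutual information by at most a constant. We therefore assume throughout that $n$ is divisible by all input block lengths in use.

\section{Entropy Bounds for Channels with Synchronization Errors}\label{sec:bounds}
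We begin with three elementary facts. First, let $Z^m$ be the output of $W$ for the input $Y^m$, and let $S$ be a discrete variable such that $(S,Y^m)$ is independent of the noise. Divergence from a product measure is superadditive, so
\begin{equation}\label{eq:side}
D(P_{Z^m}\|W_0^m)=E\,D(P_{Z^m|S}\|W_0^m)-I(S;Z^m)\ge\sum_{j\le m}E\,\phi(E[Y_j|S])-H(S).
\end{equation}
Second, for a uniform sign $U$ and a real variable $\Sigma$, the inequalities of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{eq:corr}
I(U;\Sigma)\ge\tfrac12E\big[E[U|\Sigma]^2\big]\ge\frac{(E\,U\Sigma)^2}{2E\Sigma^2}.
\end{equation}
Third, the function $\omega_k(p)=p+p\ln(1+k/p)$ is increasing and concave on $[0,\infty)$, and $h(p)+p\ln k\le\omega_k(p)$ for $p\le1$.

The first lemma shows that coarse timing information is cheap. Subtracting the entropy of side information to obtain an achievable rate is a standard device~\cite{FDE}, and guard spaces against drift are used in~\cite{HNG}.

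\begin{lem}\label{lem:timing}
Divide the input into blocks of length $L$, and suppose that $\lambda=rL$ is large. Put $w=\lambda/\ln\lambda$ and $\ell=\lfloor\lambda-2w\rfloor$. There is a function $\Gamma$ of the lengths $R_1,\dots,R_n$ with
\[
H(\Gamma)\le\frac nL\,O\!\left(\frac{\ln^3\lambda}{\lambda}\right)
\]
that labels each block good or bad and, for each good block, names $\ell$ output positions produced by that block. A good block produces at most $\lambda+2w$ outputs. The expected fraction of bad blocks is $O(\ln^2\lambda/\lambda)$. All constants depend only on $R_0$.
\end{lem}
\begin{IEEEproof}
Let $\xi_i=R_1+\dots+R_i-ri$, and assume $w\ge2R_0$. Start with $\hat\xi_0=0$. Move $\hat\xi$ by $w$ towards $\xi_i$ whenever $|\xi_i-\hat\xi_{i-1}|\ge w$, and leave it unchanged otherwise. Then $|\xi_i-\hat\xi_i|<w$ always, and $\xi$ changes by at least $w/2$ between consecutive moves. Increments of the martingale $\xi$ between stopping times are orthogonal, and $E\xi_n^2\le nrR_0$. The mean number of moves per block is therefore at most $p=4R_0\lambda/w^2$.

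Let $\Gamma$ list the net signed number of moves in each block, and call a block good if this number is zero. An integer variable of mean absolute value $p$ has entropy at most $p\ln(1+1/p)+\ln(1+p)+p\ln2\le2\omega_1(p)$. Concavity now gives the bound on $H(\Gamma)$. Finally, $\Gamma$ locates both ends of every block in the output to within $w$, and for a good block the two estimates differ by $\lambda$.
\end{IEEEproof}

The second lemma identifies the scales that can carry information. For $L$ a power of two, let $\Pi_L$ replace each entry of a string by the average over its block of length $L$; the last block may be shorter. These maps are nested orthogonal projections. Hence
\[
\cE(L)=\frac1nE\|\Pi_L\bY\|^2
\]
is nonincreasing in $L$ and lies in $[0,r]$. It depends on the input and the first stage, but not on the noise.

\begin{lem}\label{lem:band}
For a regular channel, any input distribution, any $W$, powers of two $L,L_1,L_2$ and any integer $g\ge1$,
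\begin{align}
\frac1nI(\bX;\bZ)&\le c\,\cE(L_1)-\frac s2\,\cE(L_2)
+O\!\left(c^2g+\frac{cL_1}{\sqrt g}+\frac{\ln(L_2+1)}{L_2}\right)+o_n(1),\label{eq:band}\\
\cE(L)&\le b^2/r+O(L^{-1/4})+o_n(1).\label{eq:power}
\end{align}
The constants depend only on the synchronization error channel.
\end{lem}
\begin{IEEEproof}
The length $M$ is a function of $\bZ$ and is independent of $\bX$, so
\begin{equation}\label{eq:split}
I(\bX;\bZ)=E\,D(P_{\bZ|\bX,M}\|W_0^M)-E\,D(P_{\bZ|M}\|W_0^M).
\end{equation}
Apply~\eqref{eq:side} conditionally on $M$, with $S=\Pi_{L_2}\bY$. Since $\Pi_{L_2}E[\bY|S,M]=S$, the second divergence is at least
\[
\tfrac s2\,n\cE(L_2)-(rn/L_2+1)\ln(L_2+1).
\]

For the first divergence, cut the input into segments of $g$ bits, and let $\boldsymbol N$ list their output lengths. Put
\[
\bar y_j=E[Y_j|\bX,\boldsymbol N],\qquad \hat y_j=E[Y_j|\bX,\boldsymbol N,Z^{j-1}].
\]
By convexity, the chain rule and~\eqref{eq:basic}, this divergence is at most
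\[
E\sum_j\phi(\hat y_j)\le cE\|\bar y\|^2+cE\|\hat y-\bar y\|^2 .
\]
Given $(\bX,\boldsymbol N)$, different segments are independent. The conditional information between $Y_j$ and $Z^{j-1}$ is thus at most $cgR_0$. Pinsker's inequality gives $E\|\hat y-\bar y\|^2\le2cgR_0\,rn$. Moreover, by Jensen's inequality,
\[
E\|\bar y\|^2=E\|\Pi_{L_1}\bar y\|^2+E\|\bar y-\Pi_{L_1}\bar y\|^2
\le n\cE(L_1)+2L_1\,E\sum_j|\bar y_{j+1}-\bar y_j| .
\]
To obtain~\eqref{eq:band}, it remains to show that each segment contributes $O(\sqrt g)$ to the last sum.

Consider a segment with input $x_1,\dots,x_g$ and output length $N$, and extend its output by zeros on both sides. Let $p_i$ be the law of $R_1+\dots+R_i$. For all integers $j$ and $m$,
\[
E[Y_j\mathbf1\{N=m\}]=\sum_{i=1}^gx_i\sum_{v}P(\bV=v)\sum_{k=1}^{|v|}v_k\;p_{i-1}(j-k)\,p_{g-i}(m-j+k-|v|).
\]
Take differences in $j$ and sum their absolute values over $j$ and $m$. The contribution of the segment is at most
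\[
r\sum_{i=1}^g(\tau_{i-1}+\tau_{g-i}),\qquad \tau_i=\sum_a|p_i(a+1)-p_i(a)| .
\]
By regularity, the law of $R$ is a mixture that gives some weight $\pi_0>0$ to the uniform law on two consecutive integers. So $p_i$ is a mixture of shifts of $\mathrm{Bin}(\nu,\frac12)$, where $\nu\sim\mathrm{Bin}(i,\pi_0)$. It follows that $\tau_i\le2E(\nu+1)^{-1/2}\le2(\pi_0(i+1))^{-1/2}$. This proves~\eqref{eq:band}.

For~\eqref{eq:power}, use segments of $g=\lceil\sqrt L\rceil$ bits. Given the input, the output of a segment has a sum $\Sigma$ and a length $N$ with $|E\Sigma|\le|b|g$, $EN=rg$ and variances $O(g)$. Hence $|\Sigma|\le(|b|/r)N+\Delta$, where $\Delta\ge0$ and $E\Delta=O(\sqrt g)$. At most $gR_0M/L$ symbols belong to segments that cross a boundary between output blocks. Apply the inequality $a^2\le(b/r)^2+2(|a|-|b|/r)_+$, valid for $|a|\le1$, to each block average. This gives
\[
\|\Pi_L\bY\|^2\le M(b/r)^2+2\sum_{\text{segments}}\Delta+2gR_0M/L ,
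\]
and taking expectations proves~\eqref{eq:power}.
\end{IEEEproof}

\section{Achievable Rates with an Unknown Noise Level}\label{sec:noise}
Fix a regular synchronization error channel and one of the two noise families, BSC or AWGN. Let $\bZ_c$ and $C(c)$ be the output and the capacity of the cascade whose noise stage has capacity $c$. Write $\rho[c',c'']$ for the value of $\rho$ on the family $c'\le c\le c''$.

\begin{thm}\label{thm:noise}
For every regular channel followed by BSC or AWGN noise,
\begin{equation}\label{eq:main1}
\rho[\delta,\ln2]=\frac{1+o(1)}{\log_2\ln(1/\delta)}\qquad(\delta\to0).
\end{equation}
Moreover, for every integer $N\ge1$ and every $t$ with $2^{N-1}<t<2^N$,
\begin{equation}\label{eq:stair}
\lim_{\delta\to0}\rho[\delta^t,\delta]=\frac1N .
\end{equation}
\end{thm}

Neither limit depends on the synchronization error channel. The proof also shows that no refinement of the estimates in~\cite{RD} can make a noise-independent input efficient under strong noise.

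\begin{corol}\label{cor:fixed}
In the same setting, fix any sequence of input distributions, for instance one that achieves the capacity of the first stage. Then $\liminf_n\frac1nI(\bX;\bZ_c)=o(C(c))$ as $c\to0$.
\end{corol}

We need two lemmas. The first shows that well separated noise levels can do no better than share the time. The second shows that closer levels can all be served by one input.

\begin{lem}\label{lem:sum}
For each $\theta>2$ there is a function $\varepsilon(c)$, vanishing as $c\to0$, with the following property. If $c_1\le1/2$ and $c_{k+1}\le c_k^\theta$ for $1\le k<N$, then every input distribution satisfies
\[
\sum_{k=1}^N\frac{I(\bX;\bZ_{c_k})}{nc_k}\le\frac{b^2}r+\varepsilon(c_1)+o_n(1).
\]
The function $\varepsilon$ does not depend on $N$.
\end{lem}
\begin{IEEEproof}
Choose $\beta\in(0,\frac12)$ with $\theta=(1+\beta)/(\frac12-\beta)$. Let $L_1(c)$ and $L_2(c)$ be the largest powers of two not exceeding $c^{-1/2+\beta}$ and $c^{-1-\beta}$, respectively. With $g=\lceil c^{-1+\beta}\rceil$, equations~\eqref{eq:band} and~\eqref{eq:weak} give
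\[
\frac{I(\bX;\bZ_c)}{nc}\le\cE(L_1(c))-\cE(L_2(c))+O(c^{\beta/2})+o_n(1).
\]
We have $L_1(c_{k+1})\ge L_2(c_k)$, and $\cE$ is nonincreasing. The sum over $k$ is therefore at most $\cE(L_1(c_1))+O(c_1^{\beta/2})+o_n(1)$. Now apply~\eqref{eq:power}.
\end{IEEEproof}

\begin{lem}\label{lem:rep}
Let $1\le\theta<2$. For small $\delta$ there is an input with $\frac1nI(\bX;\bZ_c)\ge(1-o(1))\,b^2c/r$ for all $c\in[\delta^\theta,\delta]$. The term $o(1)$ vanishes as $\delta\to0$, uniformly in $c$ and $n$.
\end{lem}
\begin{IEEEproof}
Choose $a$ with $\theta/2<a<1$ and put $L=\lceil\delta^{-a}\rceil$. Fill the $t$-th block with $L$ copies of an independent uniform sign $U_t$. Take $\Gamma$ from Lemma~\ref{lem:timing}. Let $\Sigma_t$ be the sum of the $\ell$ named outputs if block $t$ is good, and zero otherwise. Since the $U_t$ are independent,
\begin{equation}\label{eq:blocks}
I(\bX;\bZ)\ge I((U_t)_t;\bZ,\Gamma)-H(\Gamma)\ge\sum_tI(U_t;\Sigma_t)-H(\Gamma).
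\end{equation}
We have $E[Z_j|Y_j]=sY_j$ and $EZ_j^2=s$, so $E\Sigma_t^2\le\lambda s(1+\lambda s)$. The full noiseless output of a block has a sum of conditional mean $bLU_t$. A good block omits at most $4w+1$ symbols, and a bad block omits at most $LR_0$. The average of $|E\,U_t\Sigma_t|$ over $t$ is thus at least $sL(|b|-o(1))$. By~\eqref{eq:corr},
\begin{equation}\label{eq:rep}
\frac1nI(\bX;\bZ)\ge(1-o(1))\frac{b^2s}{2r(1+\lambda s)}-O\!\left(\frac{r\ln^3\lambda}{\lambda^2}\right).
\end{equation}
Here $\lambda s\le2\lambda\delta\to0$, and the last term is $o(\delta^\theta)$. Equation~\eqref{eq:weak} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise} and Corollary~\ref{cor:fixed}]
Lemma~\ref{lem:sum} with $N=1$ and Lemma~\ref{lem:rep} give
\begin{equation}\label{eq:slope}
C(c)=(1+o(1))\,b^2c/r\qquad(c\to0).
\end{equation}
By degradation, $C(c)$ is positive and nondecreasing. Lemma~\ref{lem:sum} now reads
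\begin{equation}\label{eq:budget}
\sum_{k=1}^N\frac{I(\bX;\bZ_{c_k})}{nC(c_k)}\le1+\varepsilon'(c_1)+o_n(1),\qquad \lim_{c\to0}\varepsilon'(c)=0 .
\end{equation}
If Corollary~\ref{cor:fixed} failed, some fraction $\epsilon>0$ of capacity would be attained at arbitrarily small values of $c$. Choosing more than $2/\epsilon$ of them, with $c_1$ small and $c_{k+1}\le c_k^3$, would contradict~\eqref{eq:budget}.

For the upper bounds, take $c_k=c_1^{\theta^{k-1}}$ in~\eqref{eq:budget}. For~\eqref{eq:stair}, choose $c_1=\delta$ and $\theta>2$ with $\theta^{N-1}\le t$. For~\eqref{eq:main1}, fix $c_1$ and $\theta$. There are $\log_\theta\ln(1/\delta)+O(1)$ indices with $c_k\ge\delta$. Let $\delta\to0$, then $c_1\to0$, and finally $\theta\downarrow2$.

For the lower bounds, we mix inputs from Lemma~\ref{lem:rep} and use the concavity of mutual information. For~\eqref{eq:stair}, put $\theta=t^{1/N}<2$, cover $[\delta^t,\delta]$ by $N$ intervals of the form $[x^\theta,x]$, and mix the corresponding inputs equally.

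For~\eqref{eq:main1}, fix $\theta\in(1,2)$ and $\epsilon\in(0,\frac12)$. Choose $c_0$ such that, for all $x\le c_0$, Lemma~\ref{lem:rep} yields a fraction $1-\epsilon$ of capacity on $[x^\theta,x]$. Cover $[\delta,c_0]$ by $N=\log_\theta\ln(1/\delta)+O(1)$ such intervals, starting from $x=c_0$. Since $C(c)\le1$, degradation shows that the first input attains a fraction at least $C(c_0)/2$ for every $c\ge c_0$. Give it weight $2/C(c_0)$, give the other inputs weight one, and normalize. The mixture attains the fraction $(1-\epsilon)/(N+O(1))$ on all of $[\delta,\ln2]$. Let $\delta\to0$, then $\epsilon\to0$, and finally $\theta\uparrow2$.
\end{IEEEproof}

\section{Achievable Rates with an Unknown Deletion Probability}\label{sec:del}
In this section the first stage is a deletion channel, so $r=1-d$. Let $\cF_{W,\delta}$ be the family with a given noise $W$ and $0\le d\le1-\delta$. Put $\Lambda=\ln(1/\delta)$.

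\begin{thm}\label{thm:del}
For every fixed binary input symmetric channel $W$ of capacity $c>0$,
\[
\eta(\cF_{W,\delta})=(1+o(1))\,c\,\frac{\ln\Lambda}{2\Lambda}\qquad(\delta\to0).
\]
\end{thm}

The order stays the same if we measure against capacity, and also if the noise is unknown too.

\begin{corol}\label{cor:joint}
For fixed $W$ with $c>0$, we have $\rho(\cF_{W,\delta})=\Theta(\ln\Lambda/\Lambda)$. The same holds for the family of all deletion channels followed by binary input symmetric noise with $(1-d)c\ge\delta$.
\end{corol}

\subsection{The Upper Bound}
Extend the input by $X_i=1$ for $i>n$. Let $T_1<T_2<\cdots$ be the surviving positions, and put $m=\lfloor rn\rfloor$, so that $E|M-m|=O(\sqrt n)$. If the variables $\zeta_i$ are uniformly bounded and each $\zeta_i$ is independent of whether position $i$ survives, then
\begin{equation}\label{eq:sample}
\frac1m\sum_{j\le m}E\zeta_{T_j}=\frac1n\sum_{i\le n}E\zeta_i+o_n(1).
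\end{equation}
Define
\[
G(r)=\frac1mE\,D(P_{Z^m|\bX}\|W_0^m),\qquad F(r)=\frac1mD(P_{Z^m}\|W_0^m).
\]
These measure how predictable the output is with and without the input, and $0\le F(r)\le G(r)\le c$. Since $I(\bX;\bZ)\le I(\bX;Z^m)+H(M)+E|M-m|\ln2$,
\begin{equation}\label{eq:GF}
\frac{I(\bX;\bZ)}{rn}\le G(r)-F(r)+o_n(1).
\end{equation}
We will bound $G(r/K)$ by $F(r)$ plus a small error, for suitably large $K$. The right side of~\eqref{eq:GF} then telescopes along a geometric sequence of values of $r$.

Let $X_i^{[L]}$ be the average of the input over the block of length $L$ that contains $i$. For a function $\psi$, put
\[
\Phi_\psi(L)=\frac1n\sum_{i\le n}E\,\psi(X_i^{[L]}).
\]
Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else. The next two lemmas bound $F$ from below and $G$ from above.

\begin{lem}\label{lem:F}
For $a=1,2$, let $S^{a}_1,\dots,S^{a}_n$ take values in a set of size $k_a$ and change value at most $\sigma_an$ times on average. Suppose that $(\bX,S^1,S^2)$ is independent of the deletions and the noise. Then, with $\bar X=E[X_\iota|S^1_\iota,S^2_\iota]$,
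\[
F(r)\ge E\phi(\bar X)-\omega_{k_1}(\sigma_1/r)-\omega_{k_2}(\sigma_2/r)-o_n(1).
\]
\end{lem}
\begin{IEEEproof}
Keep both sequences constant after time $n$, and apply~\eqref{eq:side} with $S=(S^1_{T_j},S^2_{T_j})_{j\le m}$. Sampling does not increase the number of changes. Describing each change and its new value therefore gives $H(S)/m\le\sum_a\omega_{k_a}(\sigma_a/r)+o_n(1)$.

Let $J$ be uniform on $\{1,\dots,m\}$. By Jensen's inequality, the sum in~\eqref{eq:side} is at least $mE\phi(E[X_{T_J}|S^1_{T_J},S^2_{T_J}])$. This expectation is a continuous function of a joint law on a finite set. By~\eqref{eq:sample}, that law is within $o_n(1)$ of the law of $(X_\iota,S^1_\iota,S^2_\iota)$.
\end{IEEEproof}

For the bound on $G$, fix $L$ and put $f(i)=X_i^{[L]}$. Consider an auxiliary channel whose outputs $Z'_j$, given $\bX$ and the positions $T_j$, are independent with laws $W_{f(T_j)}$. Define
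\begin{equation}\label{eq:pred}
u_j=E[f(T_j)\mid\bX,Z'^{\,j-1}],\qquad G'=\frac1m\sum_{j\le m}E\phi(u_j),\qquad
\mu=\frac1m\sum_{j\le m}E[\phi(f(T_j))-\phi(u_j)].
\end{equation}
By~\eqref{eq:sample}, $\mu=\Phi_\phi(L)-G'+o_n(1)$. The essential point of the next lemma is that~\eqref{eq:slow} is linear in $\mu$. Its entropy balance is a discrete counterpart of the relation between Shannon and Fisher information in filtering due to Mayer-Wolf and Zakai~\cite{MZ}.

\begin{lem}\label{lem:slow}
For $r\le1/2$ and any input distribution,
\begin{align}
G(r)&\le G'+\omega_1(rL)+o_n(1),\label{eq:smooth}\\
\frac1m\sum_{j\le m}E|u_{j+1}-u_j|&\le\frac{34\,\mu}{\sqrt s}+o_n(1).\label{eq:slow}
\end{align}
\end{lem}
\begin{IEEEproof}
For~\eqref{eq:smooth}, we couple the two outputs given $\bX$. If $T_j$ is the only survivor in its block, put $Y_j'=Y_j$. Otherwise draw a fresh sign $Y'_j$ of mean $f(T_j)$. A lone survivor is uniform in its block. Hence, given $\bX$ and the number of survivors in each block, the $Y_j'$ are independent with means $f(T_j)$. With $\epsilon_j=Y_jY_j'$, the sequence $(\epsilon_jZ_j)_j$ thus has the same law as $Z'$ given $\bX$.

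By~\eqref{eq:sample}, the mean fraction of indices with $\epsilon_j=-1$ is at most $rL+o_n(1)$. So $H(\epsilon^m)/m\le\omega_1(rL)+o_n(1)$. Since $W_0^m$ is invariant under sign changes,
\[
mG(r)\le E\,D(P_{Z^m|\bX,\epsilon^m}\|W_0^m)\le E\,D(P_{Z'^m|\bX}\|W_0^m)+H(\epsilon^m).
\]
The last divergence equals $mG'$ by the chain rule.

For~\eqref{eq:slow}, we work with the auxiliary channel alone. Let $\pi_j$ and $\pi_j^+$ be the laws of $T_j$ given $(\bX,Z'^{\,j-1})$ and $(\bX,Z'^{\,j})$, respectively. Under these laws, let $f$ have means $u_j,u_j^+$ and variances $v_j,v_j^+$. We have $\pi_{j+1}=\pi_j^+*\gamma$, where $\gamma(a)=rd^{a-1}$ for $a\ge1$. Write $\langle\cdot\rangle$ for the expectation averaged over $j\le m$. The $j$-th term in the definition of $\mu$ equals $I(T_j;Z_j'|\bX,Z'^{\,j-1})$. Since $\phi''\ge s$,
\begin{equation}\label{eq:var}
\langle v_j^+\rangle\le\langle v_j\rangle\le2\mu/s .
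\end{equation}

\emph{The observation step.} When $Z'_j=z$, Bayes' rule gives $u_j^+-u_j=zv_j/(1+u_jz)$. The conditional law of $Z_j'$ is $(1+u_jz)W_0(dz)$. Hence
\begin{equation}\label{eq:obs}
\langle|u_j^+-u_j|\rangle\le\sqrt s\,\langle v_j\rangle\le2\mu/\sqrt s .
\end{equation}

\emph{The entropy balance.} Let $\He(\pi,\pi')^2=\sum_i(\sqrt{\pi(i)}-\sqrt{\pi'(i)})^2$. Then $\He$ is a metric, $\He^2$ is convex, and $\He^2\le D$. Let $\pi^{(a)}$ be the shift of $\pi$ by $a$, and let $A,A'$ be independent with law $\gamma$. For $a\ge1$,
\[
P(|A-A'|=a)=\frac{2d}{1+d}\,\gamma(a)\ge\tfrac12\gamma(a).
\]
For any law $\pi$ of finite entropy, it follows that
\begin{align*}
H(\pi*\gamma)-H(\pi)&=E\,D(\pi^{(A)}\|\pi*\gamma)\ge\tfrac14E\,\He(\pi^{(A)},\pi^{(A')})^2\\
&\ge\tfrac18\sum_a\gamma(a)\He(\pi,\pi^{(a)})^2\ge\tfrac18\He(\pi,\pi*\gamma)^2 .
\end{align*}
The observations lower the entropy by $\langle H(\pi_j)-H(\pi_j^+)\rangle=\mu$ per step. The final entropy satisfies $EH(\pi_{m+1})\le H(T_{m+1})=O(\ln m)$. The convolutions can therefore raise the entropy by at most $\mu+o_n(1)$ per step. With $\He_j=\He(\pi_j^+,\pi_{j+1})$, we obtain
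\begin{equation}\label{eq:hell}
\langle\He_j^2\rangle\le8\mu+o_n(1).
\end{equation}

\emph{The time step.} Put $\Delta_j=|u_{j+1}-u_j^+|\le2$. Centering $f$ at the midpoint of the two means and using Cauchy--Schwarz gives
\[
\Delta_j\le\He_j\sqrt{2v_j^++2v_{j+1}+\Delta_j^2}\le\He_j\sqrt{2v_j^++2v_{j+1}}+\He_j\Delta_j .
\]
Since $\He_j\Delta_j\le\Delta_j/2+\He_j^2$, we have $\Delta_j\le2\He_j\sqrt{2v_j^++2v_{j+1}}+2\He_j^2$. By~\eqref{eq:var}, \eqref{eq:hell} and Cauchy--Schwarz,
\[
\langle\Delta_j\rangle\le16\mu/\sqrt s+16\mu+o_n(1).
\]
Adding~\eqref{eq:obs} and using $s\le1$ proves~\eqref{eq:slow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:del}]
Fix $\beta>0$ and an integer $q\ge1$. Implied constants may depend on $\beta$, $q$ and $W$. Write $\phi=\psi+\chi$, where $\psi$ consists of the first $q$ terms of~\eqref{eq:phi}. Both parts are convex, and on $[-1,1]$ we have $|\psi'|\le q$, $\psi''\le q$ and $0\le\chi\le1/(4q)$. Set
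\[
K=\lceil\Lambda^{1/2+\beta}\rceil,\quad Q=\lceil\Lambda^{1/2}\rceil,\quad N=\lfloor\Lambda/\ln K\rfloor,\quad r_k=K^{-k},\quad L_k=K^{k-5}.
\]
The channels with $r=r_k$ and $5\le k\le N$ belong to $\cF_{W,\delta}$. Let $\bZ_k$ be their outputs. Let $G_k'$ and $\mu_k$ be the quantities~\eqref{eq:pred} for $r=r_k$ and $L=L_k$.

\emph{Step 1: the $\mu_k$ have a bounded sum.} We have $r_kL_k=K^{-5}$ and $r_kL_{k+10}=K^5$. The sequence $X^{[L_{k+10}]}$ takes $L_{k+10}+1=e^{O(\Lambda)}$ values and changes at most once per block. Its cost in Lemma~\ref{lem:F}, at $r=r_k$, is therefore $O(\Lambda K^{-5})=O(\Lambda^{-3/2})$. That lemma and~\eqref{eq:smooth} give
\[
G_k'\ge F(r_k)-O(\Lambda^{-3/2})-o_n(1)\ge\Phi_\phi(L_{k+10})-O(\Lambda^{-3/2})-o_n(1).
\]
So $\mu_k\le\Phi_\phi(L_k)-\Phi_\phi(L_{k+10})+O(\Lambda^{-3/2})+o_n(1)$. Since $0\le\Phi_\phi\le\ln2$, for large $\Lambda$ and then large $n$ we get
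\begin{equation}\label{eq:musum}
\sum_{k=5}^N\mu_k\le8 .
\end{equation}

\emph{Step 2: a slowly changing predictor.} Let $5\le k<N$. Run the auxiliary channel with $r=r_{k+1}$ and $L=L_{k+1}$, independently of the deletions and noise of channel $k$. Let $\bar u_1$ be a multiple of $1/Q$ nearest to $u_1$. Put $\bar u_j=\bar u_{j-1}$ if $|u_j-\bar u_{j-1}|\le1/Q$, and otherwise reset $\bar u_j$ to a multiple of $1/Q$ nearest to $u_j$. Then $|u_j-\bar u_j|\le1/Q$, and $u$ moves by more than $1/(2Q)$ between resets.

Let $j(i)$ be one plus the number of auxiliary survivors before position $i$. Put $U_i=u_{j(i)}$ and $S_i=\bar u_{j(i)}$. These are functions of $\bX$ and of the auxiliary channel before position $i$, so~\eqref{eq:sample} applies to them. By~\eqref{eq:slow}, the mean number of changes of $S$ per input bit is at most $r_kp_k+o_n(1)$, where
\[
p_k=\frac{68\,Q\,\mu_{k+1}}{K\sqrt s}=O(\Lambda^{-\beta}\mu_{k+1}).
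\]
Apply Lemma~\ref{lem:F} to channel $k$ with $S^1=S$ and $S^2=X^{[L_{k+10}]}$. This gives
\begin{equation}\label{eq:Flow}
F(r_k)\ge E\psi(\bar X)+E\chi(\bar X)-\omega_{3Q}(p_k)-O(\Lambda^{-3/2})-o_n(1).
\end{equation}

\emph{Step 3: comparing the predictors.} By convexity,
\[
E\psi(\bar X)\ge E[\psi(S_\iota)+\psi'(S_\iota)(X_\iota-S_\iota)] .
\]
The sequence $S$ is constant on every block of length $L_{k+1}$ that contains no auxiliary survivor. Replacing $X_\iota$ by $f(\iota)$ therefore changes the right side by at most $2qK^{-5}$. Replacing $f(\iota)$ by $U_\iota$ changes it by $o_n(1)$, because of~\eqref{eq:sample} and the identity $E[\psi'(\bar u_j)(f(T_j)-u_j)]=0$. Taylor's theorem and~\eqref{eq:sample} now give
\[
E\psi(\bar X)\ge\langle\psi(u_j)\rangle-q/Q^2-2qK^{-5}-o_n(1).
\]
For the other part, Jensen's inequality gives $E\chi(\bar X)\ge\Phi_\chi(L_{k+10})$ and $\langle\chi(u_j)\rangle\le\Phi_\chi(L_{k+1})+o_n(1)$. Since $G'_{k+1}=\langle\psi(u_j)\rangle+\langle\chi(u_j)\rangle$, equations~\eqref{eq:smooth} and~\eqref{eq:Flow} yield
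\begin{equation}\label{eq:step}
G(r_{k+1})-F(r_k)\le\Phi_\chi(L_{k+1})-\Phi_\chi(L_{k+10})+\frac q\Lambda+\omega_{3Q}(p_k)+O(\Lambda^{-3/2})+o_n(1).
\end{equation}

\emph{Step 4: summation.} Sum~\eqref{eq:step} over $5\le k<N$. The terms with $\Phi_\chi$ add up to at most $9/(4q)$, and $Nq/\Lambda\to0$. By~\eqref{eq:musum} and concavity,
\[
\sum_k\omega_{3Q}(p_k)\le N\omega_{3Q}\big(O(\Lambda^{-\beta})/N\big)=O(\Lambda^{-\beta}\ln\Lambda)\to0 .
\]
Using~\eqref{eq:GF}, $G(r_5)\le c$ and $F(r_N)\ge0$, we conclude that every input distribution satisfies
\[
\sum_{k=5}^N\frac{I(\bX;\bZ_k)}{r_kn}\le c+\frac9{4q}+o(1)+o_n(1).
\]
Thus $(N-4)\,\eta(\cF_{W,\delta})\le c+9/(4q)+o(1)$, where $N\sim\Lambda/((\frac12+\beta)\ln\Lambda)$. Let $\delta\to0$, and then let $q\to\infty$ and $\beta\to0$.
\end{IEEEproof}

\subsection{The Lower Bound}
We use superposition~\cite{Cov} of many weak layers, each on its own time scale. Fix $\beta\in(0,\frac14)$, and now put $K=\lfloor\Lambda^{1/2-2\beta}\rfloor$ and $L_k=K^k$. Let $N$ be the least integer with $\delta L_N\ge\Lambda$. Then
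\begin{equation}\label{eq:N}
N\sim\frac{\Lambda}{(\frac12-2\beta)\ln\Lambda}.
\end{equation}
Let $U^{(k)}$ be a sequence of uniform signs that is constant on blocks of length $L_k$, with independent signs for different blocks and layers. Given $u_0\in(0,1)$ and $\alpha_1,\dots,\alpha_N\in[0,1]$, define
\[
\Theta^{(N+1)}_i=0,\qquad
\Theta^{(k)}_i=\Theta^{(k+1)}_i+\alpha_k\big(u_0-|\Theta^{(k+1)}_i|\big)U^{(k)}_i\qquad(k=N,\dots,1).
\]
All these values lie in $[-u_0,u_0]$. Given the layers, the input bits $X_i$ are independent with means $\Theta_i^{(1)}$.

\begin{lem}\label{lem:layer}
Fix a layer $k$, and put $\lambda=rL_k$ and $\alpha=\max_l\alpha_l$. With $u=\Theta_1^{(k+1)}$ and $a=\alpha_k(u_0-|u|)$,
\[
\frac{I(\bX;\bZ)}{rn}\ge(1-o(1))\,E\left[\frac{a^2\phi''(u)}{2\,(1+2\alpha^2\lambda\phi''(u))}\right]-O\!\left(\frac{\ln^3\lambda}{\lambda^2}\right)
\]
as $\lambda\to\infty$, uniformly in all other parameters.
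\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:timing} with $L=L_k$, and condition on $\Theta^{(k+1)}$. Consider a block $t$ on which this sequence has the value $u$. Let $U_t$ be the sign of layer $k$ on the block, and let $\pi_t$ be the probability that the block is good. Let $\Sigma_t$ be the sum of $Z_j/(1+uZ_j)$ over the $\ell$ named positions if the block is good, and zero otherwise. Inequality~\eqref{eq:blocks} holds with every mutual information on its right side conditioned on $\Theta^{(k+1)}$.

Put $J=\phi''(u)$. By~\eqref{eq:basic}, the summand caused by an input bit $x$ has mean $(x-u)J$. Its second moment, averaged over a bit of mean $u$, is $J$. The deletions are independent of the input and the noise, so $E\,U_t\Sigma_t=\pi_t\ell aJ$.

The increments of the layers are martingale differences. For distinct positions $i,i'$ in the block, each layer $l\le k$ adds to $E(X_i-u)(X_{i'}-u)$ an amount in $[0,\alpha^2]$ if $i,i'$ share a block of length $L_l$, and nothing otherwise. Both positions survive with probability $r^2$. Hence
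\[
E\Sigma_t^2\le\ell J+J^2\alpha^2r^2L_k\sum_{l\le k}L_l\le\lambda J(1+2\alpha^2\lambda J).
\]
Apply~\eqref{eq:corr}, average over $u$, and sum over the $n/L_k$ blocks. The lemma follows because $\ell/\lambda$ and the average of $\pi_t^2$ both tend to one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:del}]
Fix $c'\in(0,c)$, and choose $u_0<1$ with $\phi(u_0)>c'$. We choose $\alpha_N,\dots,\alpha_1$ in turn so that each layer raises $E\phi(\Theta_1^{(k)})$ by exactly $c'/N$. To see that this is possible, note that before each step $E\phi(u)\le c'$. Consequently
\[
E(u_0-|u|)\ge\frac{\phi(u_0)-c'}{\phi'(u_0)}>0 .
\]
The increase is continuous in $\alpha_k$, vanishes at zero, and is at least $\frac s2\alpha_k^2E(u_0-|u|)^2$. For large $N$ a solution therefore exists, with $\alpha^2=O(1/N)$. On $[-u_0,u_0]$ the function $\phi''$ is uniformly continuous and at least $s$. Taylor's theorem gives, uniformly in $k$,
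\[
\tfrac12E[a^2\phi''(u)]=(1+o(1))\,c'/N .
\]

Given $r\in[\delta,1]$, let $k$ be the least index with $\lambda=rL_k\ge\Lambda^{1/2+\beta}$. Then $1\le k\le N$ and $\lambda\le\Lambda^{1-\beta}$. Thus $\alpha^2\lambda\to0$ and $\ln^3\lambda/\lambda^2=o(1/N)$. By Lemma~\ref{lem:layer}, $I(\bX;\bZ)/(rn)\ge(1-o(1))c'/N$, uniformly in $r$. Use~\eqref{eq:N}, and let $c'\uparrow c$ and $\beta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:joint}]
We first show that $C_A=\Theta(rc)$ with absolute constants. Revealing the deleted positions gives $C_A\le rc$. For the deletion channel, the proof of~\eqref{eq:rep} has $E\,U_t\Sigma_t=s\ell P(\text{block $t$ is good})$ exactly. So~\eqref{eq:rep} holds with $b=r$ as $\lambda\to\infty$, uniformly in $d$ and $W$. Taking $L=\lceil\lambda_0/(rs)\rceil$, with a large absolute constant $\lambda_0$, gives $C_A=\Omega(rs)=\Omega(rc)$.

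Theorem~\ref{thm:del} now gives the first claim. Its noiseless case gives the upper bound in the second.

For the remaining lower bound, take $u_0=\frac12$ and $\alpha_k=1/(2\sqrt N)$. At every layer $Eu^2\le1/16$, so $Ea^2\ge1/(64N)$. Also $c\le\phi''(u)\le3c$ for $|u|\le\frac12$. If $rc\ge\delta$, let $k$ be the least index with $\lambda c\ge\Lambda^{1/2+\beta}$. Then $1\le k\le N$ and $\lambda c\le\Lambda^{1-\beta}$, so $\alpha^2\lambda\phi''(u)\to0$. Moreover,
\[
\frac{\ln^3\lambda}{\lambda^2}=\frac{\ln^3\lambda}{\lambda}\cdot\frac{c}{\lambda c}=o(c/N).
\]
Lemma~\ref{lem:layer} gives $I(\bX;\bZ)/(rcn)\ge(1-o(1))/(128N)$ throughout the family.
\end{IEEEproof}

\section{Examples}\label{sec:ex}
\subsection{Insertion/Deletion/AWGN Channels}
The following channels are regular.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Channel & Range & $r$ & $b$\\
\hline
Deletion & $0<d<1$ & $1-d$ & $1-d$\\
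Duplication with probability $p$ & $0<p<1$ & $1+p$ & $1+p$\\
A uniform bit appended with probability $p$ & $0<p<1$ & $1+p$ & $1$\\
Gallager's insertion/deletion model~\cite{Gal} & $0<p_d+p_i<1$ & $1-p_d+p_i$ & $1-p_d-p_i$\\
\hline
\end{tabular}
\end{center}
Follow any of them by AWGN, and suppose that the signal-to-noise ratio is known to lie between $-tx$ dB and $-x$ dB. By~\eqref{eq:stair}, as $x\to\infty$ the best guaranteed fraction of capacity tends to $1$ for $1<t<2$, to $1/2$ for $2<t<4$, and to $1/3$ for $4<t<8$. This holds however small the fixed error probabilities are. Without synchronization errors the fraction is always $1$.

\subsection{Fountain Codes for the Deletion Channel}
On an erasure channel, a fountain code needs asymptotically one received bit per message bit, whatever the erasure probability~\cite{Luby}. Now suppose that the losses are unmarked and that their probability may be anything up to $1-\delta$. By Theorem~\ref{thm:del} and Proposition~\ref{prop:op}, the least number of received bits per message bit that suffices for all receivers is
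\[
(2+o(1))\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .
\]
A constant number suffices for any one deletion probability known to the transmitter~\cite{MD}.

\section{Summary and Conclusions}\label{sec:conc}
For regular synchronization error channels with Gaussian or substitution noise, no input distribution attains a constant fraction of capacity at all noise levels. We determined the optimal rate of decay, including its constant. We did the same for the information per received symbol when the deletion probability is unknown and the symmetric noise is fixed. Time sharing between repetition inputs is asymptotically optimal in the first problem, and superposition of weak layers is asymptotically optimal in the second.

The results are asymptotic and their error terms decay slowly, so they are not numerical estimates for moderate $\delta$. The operational converse uses the receivers' freedom to start at any time, and it does not apply when all receivers start together. The behavior of~\eqref{eq:stair} at $t=2,4,8,\dots$ remains open, as does the case of channels that are not regular.

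\appendix[Proof of Proposition~\ref{prop:op}]
Fix a block length $g$. Let $I_A(P)$ be the mutual information of channel $A$ for one block with distribution $P$. Let $\varrho^*$ be the supremum of the achievable efficiencies, taken to be zero if there are none.

Suppose that $\varrho$ is achievable, and let $P_t$ be the distribution of the $t$-th transmitted block. Consider a receiver that starts after block $t_0$, and put $N_A=\lfloor n_A/g\rfloor$. Revealing the block boundaries makes the channel memoryless over blocks. Fano's inequality then gives
\[
(1-o(1))k\le\sum_{t=t_0+1}^{t_0+N_A}I_A(P_t)+g\ln2 ,
\]
uniformly in $A$ and $t_0$. Let $\bar P$ be a limit point of the Ces\`aro means of the $P_t$. Averaging over $t_0$, and using the concavity and continuity of $I_A$, we get $(1-o(1))k\le N_AI_A(\bar P)+g\ln2$ for every $A$. Letting $k\to\infty$ shows that $\varrho\le e_g(\cF)$.

Conversely, draw all blocks of all codewords independently from a distribution $P$. A receiver's window contains $N_A'\ge n_A/g-2$ complete blocks. Its output can be parsed into blocks in at most $(gR_0+1)^{n_A/g+2}$ ways. For $\epsilon>0$, the decoder accepts a codeword if, for some parsing, the information densities of the complete blocks add up to more than $\tau=N_A'(I_A(P)-\epsilon)$.

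The variance of the information density is bounded in terms of $g$ alone. By Chebyshev's inequality, the true codeword is accepted with probability tending to one, uniformly in $A$ and the starting time. For each parsing, an independent codeword is accepted with probability at most $e^{-\tau}$, by Markov's inequality. A union bound over messages and parsings, followed by $\epsilon\to0$ and optimization over $P$, gives the left inequality in
\[
e_g(\cF)-\frac{\ln(gR_0+1)}{g\inf_AB_A}\le\varrho^*\le e_g(\cF).
\]
Letting $g\to\infty$ proves both claims.\hfill$\blacksquare$

\end{document}
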